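# MINIMAL PENALTIES FOR β-MIXING AUTOREGRESSIVE MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case growth of the likelihood ratio test statistic (LRTS) for autoregressive mixture models under mixing and entropy assumptions. Olteanu and Rynkiewicz (2012) derive tightness from a bracketing condition in a norm built from the β-mixing coefficients. Since the scores are martingale differences, one may hope that the $L^2$ norm would suffice. It does not. For every supermultiplicative mixing rate and every sufficiently regular rearrangement-invariant norm, we find the smallest order of penalty that estimates the number of regimes consistently in all models with that rate and a finite bracketing integral. The lower bound is attained by mixtures of nonlinear autoregressions with Gaussian noise and polynomial bracketing numbers. For geometric mixing and $L^2$ brackets, the minimal order is $\ln n$: BIC is always consistent, and each nondecreasing penalty of smaller order fails along a subsequence in some model. For the rate $k^{-b}$ and $L^r$ brackets, $2\le r<\infty$, the LRTS is always tight if $b(1-2/r)\ge1$. Otherwise it can grow like a power of $n$.

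## 1. Introduction

Regime-switching autoregressions are a standard tool for economic and financial series (Hamilton, 1989; Wong and Li, 2000). Their number of regimes is usually chosen by penalized likelihood. The penalty must exceed the LRTS of an overfitted, hence non-identifiable, model.

For independent data, the LRTS is tight when the normalized scores satisfy the $L^2$ bracketing condition of Ossiander (1987). Any divergent penalty then prevents overestimation (Keribin, 2000; Gassiat, 2002; Liu and Shao, 2003). For almost sure consistency, the minimal order is $\ln\ln n$ in location mixtures (Gassiat and van Handel, 2013), and the same order arises for finite Markov chains (van Handel, 2011). Mendes (2026) proves the consistency of BIC-type penalties for non-identifiable regressions with martingale errors, under a bounded linear representation.

Olteanu and Rynkiewicz (2012) treat geometrically β-mixing autoregressive mixtures. Their assumption (B) measures brackets in the norm $\|\cdot\|_{2,\beta}$ of Doukhan, Massart and Rio (1995), whereas the proof of their Theorem 2 counts brackets in $L^2$. The difference looks harmless, because the scores of a conditional likelihood are martingale differences and their limiting covariance does not involve the mixing coefficients. The known failures of the central limit theorem under mixing (Doukhan, Massart and Rio, 1994; Häggström, 2005) concern a single function and cannot occur for a score. Martingale bracketing theorems (Bae and Levental, 1995; Nishiyama, 2000; van de Geer, 2000) do not settle the matter either, since they assume uniform control of conditional variances.

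Our aim is to find exactly which norms can replace $\|\cdot\|_{2,\beta}$, and what penalty the others require. The upper bound adapts the chaining of Ossiander and the blocking of Doukhan, Massart and Rio. Its polynomial exponent already appears in the upper bounds of Deb and Mukherjee (2024) for bounded classes. The main contribution is the matching lower bound, valid for actual likelihood ratios. It combines rare long excursions, as in the counterexamples above, with the sign-recording trees of sequential learning (Littlestone, 1988; Rakhlin, Sridharan and Tewari, 2015).

Section 2 states the two bounds and deduces the minimal penalty. Section 3 constructs the extremal models. Section 4 draws the consequences for assumption (B). The remaining proofs are in the Appendix.

## 2. LRTS for β-mixing autoregressive mixtures

### 2.1. The observations

We observe $Y_0,\dots,Y_n$ from a stationary Markov chain on a Polish space, with transition density $g^0$. Let $\mu$ be the law of $Z_t=(Y_{t-1},Y_t)$. The mixing coefficient at lag $k$ is $\mathbb E\|\mathcal L(Y_k\mid Y_0)-\mathcal L(Y_k)\|_{TV}$.

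A *rate* is a nonincreasing sequence $\beta_k\in(0,1]$ such that $\beta_k\to0$ and $\beta_{j+k}\ge\beta_j\beta_k$. Examples are $(1+k)^{-b}$ with $b>0$, and $e^{-ck^\alpha}$ with $0<\alpha\le1$. Put
$$\tau(N)=\min\{k\ge1:\ N\beta_k\le k\}.$$
Then $\tau(N)\le N$, $\tau(N)\to\infty$ and $\tau(N)/N\to0$.

### 2.2. The model

Let $\{g_\theta,\theta\in\Theta\}$ be positive transition densities, and let $\mathcal G_p$ be the set of their mixtures with at most $p$ components. Fix $P\ge2$ and suppose that $g^0\in\mathcal G_{p_0}$ with $p_0\le P$. We assume that $\chi_g=\|g/g^0-1\|_{L^2(\mu)}$ is finite on $\mathcal G_P$ and, if $p_0>1$, bounded away from zero on $\mathcal G_{p_0-1}$. Define
$$l_n(g)=\sum_{t=1}^n\ln\frac g{g^0}(Z_t),\qquad \lambda_n(p)=\sup_{g\in\mathcal G_p}l_n(g).$$
The LRTS is $2\lambda_n(P)$. The set of scores is
$$\mathcal S=\{s_g=(g/g^0-1)/\chi_g:\ g\in\mathcal G_P,\ \chi_g>0\}.$$
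For $s\in\mathcal S$, the variables $s(Z_t)$ are martingale differences of variance one. We write $\mathbb G_ns=n^{-1/2}\sum_{t\le n}s(Z_t)$, and use outer expectations where needed.

### 2.3. Upper bound for the LRTS

A norm on random variables, with values in $[0,\infty]$, is *admissible* if it has the following properties.

- **N-1:** $\|f\|$ depends only on the law of $|f|$, and $|f|\le\sum_{k\ge1}|f_k|$ implies $\|f\|\le\sum_k\|f_k\|$.
- **N-2:** $\|f\|_2\le\|f\|$. If $\|f\|<\infty$, then $\|f1_{|f|>A}\|\to0$ as $A\to\infty$.
- **N-3:** The norm $\phi(u)$ of the indicator of an event of probability $u$ is finite. For some $C$ and $\gamma\in(0,1]$, one has $\phi(xu)\le Cx^\gamma\phi(u)$ for all $x,u\in(0,1]$.

The $L^r$ norms, $2\le r<\infty$, are admissible. So is $\|\cdot\|_{2,\beta}$ for geometric rates and for polynomial rates with $b>1$.

Let $\mathcal N(\delta,\mathcal S)$ be the least number of brackets $[f,f']$, with endpoints of finite norm and $\|f'-f\|\le\delta$, needed to cover $\mathcal S$. Given a rate and an admissible norm, let $\mathcal M$ be the collection of models whose mixing coefficients are $O(\beta_k)$ and which satisfy
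$$\int_0^1\sqrt{\ln\mathcal N(\delta,\mathcal S)}\,d\delta<\infty.\tag{1}$$
For the norm $\|\cdot\|_{2,\beta}$, this is the entropy condition of (B), imposed here on all the scores. The critical sequence is
$$\rho_n=\max_{1\le N\le n}R(N),\qquad R(N)=\frac{\tau(N)^2}{N\,\phi(\tau(N)/N)^2}.$$
Since $\phi(u)^2\ge u$, we have $\rho_n\le\tau(n)=o(n)$, with equality for the $L^2$ norm.

***Theorem 1.*** *Consider a model in $\mathcal M$. If $\rho_n$ is bounded, then $\mathcal S$ is Donsker and $\lambda_n(P)=O_{\mathbb P}(1)$. If $\rho_n\to\infty$, then $\lambda_n(P)=o_{\mathbb P}(\rho_n)$.*

### 2.4. Lower bound for the LRTS

We call a model *Gaussian* if:

- $p_0=1$ and $Y_t=F^0(Y_{t-1})+\varepsilon_t$, with i.i.d. standard normal noise;
- $\Theta=[0,1]$ and $g_\theta(\cdot\mid y)$ is the normal density with mean $F_\theta(y)$ and variance one;
- $|F_\theta-F^0|\le1$, and $\theta\mapsto F_\theta(y)$ is $C^\infty$ for every $y$.

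***Theorem 2.*** *Fix a rate and an admissible norm.*

*(a) Let $a_n>0$ be nondecreasing, with $\liminf a_n/\rho_n=0$. Then $\mathcal M$ contains a Gaussian model in which $\lambda_n(1)=O_{\mathbb P}(1)$, while $\lambda_n(2)/a_n\to\infty$ in probability along a subsequence. Its bracketing numbers are bounded by a polynomial in $1/\delta$.*

*(b) For a geometric rate and the $L^2$ norm, (a) remains true if the polynomial bound is replaced by the requirement that $\mathcal S$ have an envelope with finite moments of all orders.*

*(c) For the rate $(1+k)^{-b}$ and the $L^r$ norm, suppose that*
$$\kappa:=\frac{1-b(1-2/r)}{1+b}>0.$$
*Then $\mathcal M$ contains a Gaussian model with polynomial bracketing numbers in which $\lambda_n(1)=O_{\mathbb P}(1)$ and $\ln\lambda_n(2)/\ln n\to\kappa$ in probability, along the whole sequence.*

### 2.5. Minimal penalty for the number of regimes

Let $\hat p$ be the smallest maximizer of $\lambda_n(p)-pa_n$ over $1\le p\le P$.

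***Corollary 1.*** *Let $a_n>0$ be nondecreasing, with $a_n=o(n)$. Then $\hat p\to p_0$ in probability in every model of $\mathcal M$ if and only if*
$$a_n\to\infty\quad\text{and}\quad\liminf_{n\to\infty}a_n/\rho_n>0.$$

***Proof.*** Suppose that both conditions hold. Since $\lambda_n(p_0)\ge0$, Theorem 1 gives
$$\mathbb P(\hat p>p_0)\le\mathbb P(\lambda_n(P)\ge a_n)\to0.$$
The proof of Theorem 1 also gives $\sup_{\mathcal S}|\mathbb G_ns|=o_{\mathbb P}(\sqrt n)$. If $p_0>1$, inequality (8) below then shows that $\lambda_n(p_0-1)\le-cn$ with probability tending to one, for some $c>0$. This excludes underestimation.

If $\liminf a_n/\rho_n=0$, the model of Theorem 2(a) has $\mathbb P(\hat p>1)\to1$ along a subsequence.

If $a_n$ is bounded, take i.i.d. $N(0,1)$ data and the two components $N(0,1)$ and $N(1,1)$. There is a single score, whose norm is finite by N-1 and N-3. Here $\lambda_n(1)=0$ eventually, while $2\lambda_n(2)$ converges in law to $\max(\xi,0)^2$ with $\xi$ standard normal. So $\hat p$ is inconsistent. ■

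## 3. Extremal autoregressive models with Gaussian noise

The chain constructed here spends most of its time in a resting state. Occasionally it runs down a binary tree, and its position records the signs of the successive noises. For each branch, some component shifts the mean according to the signs along that branch. Whichever branch is taken, one component has therefore predicted all its signs. Nevertheless, branches with a long common beginning differ on a set of very small stationary mass, so few brackets are needed.

**The parameters.** Take integers $N_i$, $i\ge i_0$, such that
$$\tau(N_i)\ge i^8,\qquad \tau(N_i)/N_i=O(i^{-k})\ \text{ for every }k.\tag{2}$$
Put $L_i=\lfloor\tau(N_i)/i^4\rfloor$ and $u_i=iL_i/N_i$. The minimality of $\tau(N_i)$ gives $\beta_{L_i}\ge\beta_{\tau(N_i)-1}\ge\tau(N_i)/(2N_i)$. Hence
$$L_i\ge i^4,\qquad u_i\le i^{-3}\tau(N_i)/N_i\le2i^{-3}\beta_{L_i}.\tag{3}$$
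We use one of two choices for the numbers $m_i$ and $d_i$:

- **(I)** $m_i=1$ and $d_i=i^2\phi(u_i)$;
- **(II)** $m_i=\lfloor i^{-4}\phi(u_i)^{-2}\rfloor$ and $d_i=1$.

By N-3, $\phi(u_i)$ decreases faster than any power of $i$. We can therefore take $i_0\ge10$ so large that, in both cases,
$$m_i\ge1,\qquad d_i\le1,\qquad 1\le\frac{d_i}{i^2\sqrt{m_i}\,\phi(u_i)}\le2.\tag{4}$$
Finally set $n_i=m_iN_i$, $q_i=i/n_i$ and $\eta_i=q_i2^{-L_i}$, so that $u_i=m_iq_iL_i$. Define $D_i$ by $\mathbb P(|\varepsilon_1|\ge D_i)=\eta_i$.

**The true model.** Let $T_i$ be a disjoint union of $m_i$ binary trees. The nodes of each tree are the words in $\{-1,+1\}$ of length $0,\dots,L_i-1$. The *states* are the nodes of all the $T_i$, together with a resting state $o$.

Put $c_o=0$. Choose successively positive numbers $c_x$ for the nodes, so that $|c_x-c_{x'}|>2D_i$ whenever $x\in T_i$ and $x'$ is another state. The intervals $(c_x-D_i,c_x+D_i)$, $x\in T_i$, are then disjoint and contained in $(0,\infty)$.

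To each tree of $T_i$ assign an interval of $(-\infty,0)$ with standard Gaussian measure $q_i$. These intervals can all be taken disjoint, since $\sum m_iq_i<1/2$.

Define a map $\Psi$ from $\mathbb R$ to the states as follows.

- On the interval assigned to a tree, $\Psi$ is the root of that tree.
- For a non-terminal node $x\in T_i$, $\Psi$ is the child $(x,+1)$ on $[c_x,c_x+D_i)$ and the child $(x,-1)$ on $(c_x-D_i,c_x)$.
- Everywhere else, $\Psi=o$.

The true regression function is $F^0(y)=c_{\Psi(y)}$. We write $W_t=\Psi(Y_t)$.

***Proposition 1.*** *This autoregression has a stationary solution whose mixing coefficients are at most $\beta_k$. The law $\nu$ of $W_t$ satisfies*
$$\nu(o)\ge\tfrac34,\qquad\nu(T_i)\le2u_i,\qquad\nu(x)\le3q_i2^{-j}\ \text{ for }x\in T_i\text{ of depth }j.\tag{5}$$

**The components.** Given a tree of $T_i$ and $\omega\in\{-1,+1\}^{L_i}$, the associated *branch function* equals $\omega_{j+1}$ at the node $(\omega_1,\dots,\omega_j)$ of that tree, for $0\le j<L_i$. It vanishes at all other states. Let $V_i$ be the finite set of sums of branch functions, with at most one from each tree of $T_i$. Put
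$$\mathcal H=\{d1_o:\ 0\le d\le1\}\ \cup\ \bigcup_i\{d_i1_o+\alpha v:\ 0\le\alpha\le1,\ v\in V_i\}.$$
For $h\in\mathcal H$, the component $g_h$ has regression function $F^0+h\circ\Psi$ and standard normal noise.

The set $\mathcal H$ is the image of a smooth curve. Indeed, let $J_i$ be the middle third of $(\frac1{i+1},\frac1i)$. Since $d_i$ approaches its limit faster than any power of $i$, there is a $C^\infty$ function $d:[0,1]\to[0,1]$ with $d=d_i$ on $J_i$, $d(1/2)=1$ and $d(1)=0$. Divide $J_i$ into equal subintervals indexed by $v\in V_i$. On each, place a rescaled copy $\zeta_v$ of a fixed smooth bump of height one. Then
$$h_\theta=d(\theta)1_o+\sum_i\sum_{v\in V_i}\zeta_v(\theta)\,v$$
ranges over $\mathcal H$ and is $C^\infty$ in $\theta$ at every state. The model is thus Gaussian in the sense of Section 2.4.

***Proposition 2.*** *Condition (1) holds for every $P$. With choice (I), the bracketing numbers are polynomially bounded. With choice (II), $|s(Z_t)|\le Ce^{2|\varepsilon_t|}$ for all $s\in\mathcal S$.*

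***Proposition 3.*** *We have $\lambda_n(1)=O_{\mathbb P}(1)$. Moreover, for an absolute constant $c>0$,*
$$\min_{n_i\le n\le2n_i}\mathbb P\big(\lambda_n(2)\ge c\,i^{-13}R(N_i)-i\big)\xrightarrow[i\to\infty]{}1.$$

## 4. Can assumption (B) be weakened?

Computing $\tau$ gives the following orders.

| Rate | Brackets | Order of $\rho_n$ |
|---|---|---|
| $e^{-ck}$ | $L^2$ | $\ln n$ |
| $e^{-ck^\alpha}$, $0<\alpha<1$ | $L^2$ | $(\ln n)^{1/\alpha}$ |
| $e^{-ck^\alpha}$, $0<\alpha\le1$ | $L^r$, $2<r<\infty$ | $1$ |
| $(1+k)^{-b}$ | $L^r$, $2\le r<\infty$ | $n^{\max(\kappa,0)}$ |

**What can be gained.** The squared $\|\cdot\|_{2,\beta}$ norm of an indicator of probability $u$ has order $u\ln(e/u)$ for a geometric rate, and $u^{1-1/b}$ for a polynomial rate with $b>1$. At $u=\tau(N)/N$, both have order $\tau(N)^2/N$. For these rates, an admissible norm therefore guarantees tightness if and only if it dominates a positive multiple of $\|\cdot\|_{2,\beta}$ *on indicators*.

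For example, with a polynomial rate one may use $L^r$ at the endpoint $r=2b/(b-1)$. The norm $\|\cdot\|_{2,\beta}$ corresponds to the strictly smaller Lorentz space $L^{r,2}$.

**What cannot be gained.** Geometric mixing and polynomial $L^2$ bracketing numbers do not imply tightness. They do not even make a penalty of order $\ln\ln n$ consistent. Under polynomial mixing with $\kappa>0$, BIC itself can overestimate with probability tending to one.

In the geometric case, dominated derivatives do not help. With choice (I), the $k$-th derivative of $g_\theta/g^0$ in $\theta$ is bounded by $C_ke^{2|\varepsilon|}$ at $o$, and by $C_ke^{2|\varepsilon|}(i^22^{L_i})^k$ on $T_i$. Here $i^22^{L_i}=N_i^{o(1)}$ and $\nu(T_i)\le N_i^{-1+o(1)}$. Each derivative thus has an envelope, over the whole of $\Theta$, with moments of all orders.

These are worst-case statements. Our regression functions are step functions of the lagged value, and no contraction property is claimed for them. The examples do not satisfy the linear independence assumption H-4 of Olteanu and Rynkiewicz. They show that the passage from $L^2$ brackets to tightness requires a further argument, without contradicting the statement of those authors' Theorem 2.

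## Appendix

Constants $C$ may depend on the norm, the model and $P$.

### A.1. Proof of Theorem 1

Let $Q_f$ be the decreasing rearrangement of $|f|$. Average $Q_f1_{[0,u]}$ over the cyclic shifts of $[0,u]$ by multiples of $u/j$, apply N-1, and let $j\to\infty$. This gives the classical bound $\int_0^uQ_f\le\|f\|u/\phi(u)$.

In particular, if $\|f\|\le\delta$ and $A=\delta/\phi(u)$, then $\mu(|f|>A)\le u$ and
$$\mu(|f|1_{|f|>A})\le\frac u{\phi(u)}\|f1_{|f|>A}\|\le uA.\tag{6}$$

Write $M_n(f)=\sum_{t\le n}\big(f(Z_t)-\mathbb E[f(Z_t)\mid Y_{t-1}]\big)$.

***Lemma 1.*** *Consider at most $e^H$ functions $f$ with $|f|\le A$, where $H\ge1$. Let $\ell\ge1$ be an integer with $n\beta_\ell\le\ell H$.*

*(i) If they are nonnegative and $\mu f\le\delta$, then $\mathbb E\max_f\sum_{t\le n}f(Z_t)\le C(n\delta+A\ell H)$.*

*(ii) If $\|f\|_2\le\delta$, then $\mathbb E\max_f|M_n(f)|\le C(\delta\sqrt{nH}+A\ell H)$.*

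***Proof.*** (i) Cut the sample into blocks of length $\ell$, the last possibly shorter. By the coupling lemma of Berbee (1979), the blocks of a given parity can be replaced by independent copies, each differing from the original with probability $O(\beta_\ell)$. The expected cost is at most $CAn\beta_\ell$.

A block sum $\xi\in[0,A\ell]$ satisfies $\mathbb Ee^{\xi/(A\ell)}\le\exp(2\mathbb E\xi/(A\ell))$. Jensen's inequality therefore bounds the expected maximum for the independent blocks by $2n\delta+A\ell H$.

(ii) Let $U(f)=\sum_{t\le n}\mathbb E[f(Z_t)^2\mid Y_{t-1}]$. For $0<x\le1/(2A)$, the variables $\exp(\pm xM_n(f)-x^2U(f))$ have mean at most one. Hence
$$\mathbb E\max_f|M_n(f)|\le x\,\mathbb E\max_fU(f)+2H/x.$$
By (i), $\mathbb E\max_fU(f)\le C(n\delta^2+A^2\ell H)$. Take $1/x=\delta\sqrt{n/H}+2A\ell$. ■

**Chaining.** Intersecting successive bracket covers, we obtain from (1) nested partitions of $\mathcal S$. The $k$-th has at most $e^{H_k}$ cells, where $H_k=2^k$. The cell containing $s$ has a representative $s_k$ and a measurable function $\Delta_k$ which dominates the differences between its members, with
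$$\Delta_{k+1}\le\Delta_k,\qquad\|\Delta_k\|\le\delta_k,\qquad\delta_k>0,\qquad\sum_k2^{k/2}\delta_k<\infty.$$

Fix $k_0$ and let $K=\lfloor\log_2n\rfloor>k_0$. For $k_0\le k\le K$, put
$$N'_k=\lceil n/H_k\rceil,\quad\ell_k=\tau(N'_k),\quad A_k=\frac{\delta_k}{\phi(\ell_k/N'_k)},\quad w_k=\delta_k\sqrt{2nH_k\rho_n}.$$
Since $n\le N'_kH_k\le2n$, the definitions and (6) give
$$n\beta_{\ell_k}\le\ell_kH_k,\qquad n\,\mu(\Delta_k1_{\Delta_k>A_k})\le A_k\ell_kH_k\le w_k.$$
As $\rho_n\ge\rho_1>0$, we also have $\delta_k\sqrt{nH_k}\le Cw_k$ and $n\delta_K\le Cw_K$.

Let $E_k=\{\Delta_j\le A_j\text{ for }k_0\le j\le k\}$. Then
$$\begin{aligned}s-s_{k_0}={}&(s-s_{k_0})1_{E_{k_0}^c}+\sum_{k=k_0}^{K-1}(s_{k+1}-s_k)1_{E_k}\\&+\sum_{k=k_0}^{K-1}(s-s_{k+1})1_{E_k\setminus E_{k+1}}+(s-s_K)1_{E_K}.\end{aligned}$$
We bound $\mathbb E\sup_s|M_n(\cdot)|$ for each term. When a term is only dominated by a function from a finite family, Lemma 1(i) is applied to that function and to its conditional expectation.

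- The functions $(s_{k+1}-s_k)1_{E_k}$ number at most $e^{2H_k}$. They are bounded by $A_k$ and have $L^2$ norm at most $\delta_k$. Lemma 1(ii) gives $Cw_k$.
- The $k$-th term of the second sum is dominated by $\Delta_{k+1}1_{E_k\setminus E_{k+1}}$. This is at most $A_k$ and has mean at most $w_{k+1}/n$. Lemma 1(i), with $\ell=\ell_k$, gives $C(w_k+w_{k+1})$.
- The last term is dominated by $\Delta_K1_{E_K}$, and contributes at most $Cw_K$.
- By (6), the first term contributes at most $2(w_{k_0}/\delta_{k_0})\sum\|\Delta_{k_0}1_{\Delta_{k_0}>A_{k_0}}\|$, the sum running over the cells of level $k_0$. Since $A_{k_0}\to\infty$, N-2 shows that this is $o(\sqrt{n\rho_n})$.

On scores, $M_n=\sqrt n\,\mathbb G_n$. Therefore
$$\limsup_n\ \rho_n^{-1/2}\,\mathbb E\sup_s|\mathbb G_n(s-s_{k_0})|\le C\sum_{k\ge k_0}2^{k/2}\delta_k.\tag{7}$$
The finitely many variables $\mathbb G_ns_{k_0}$ have variance one. If $\rho_n\to\infty$, letting $k_0\to\infty$ gives $\sup_s|\mathbb G_ns|=o_{\mathbb P}(\sqrt{\rho_n})$.

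If $\rho_n$ is bounded, (7) gives the finite-partition criterion for asymptotic tightness (van der Vaart and Wellner, 1996, Theorem 1.5.6). The finite-dimensional laws converge by the central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961). So $\mathcal S$ is Donsker.

**The likelihood.** We follow Gassiat (2002). The $L^2$ closure of $\mathcal S$ is compact and consists of centered functions of norm one. Hence the negative parts satisfy $c_0:=\inf_{\mathcal S}\mu(s_-^2)>0$.

The class $\{s_-^2\}$ has finite $L^1$ bracketing numbers. By the ergodic theorem, $\inf_s\sum_ts_-^2(Z_t)\ge c_0n/2$ with probability tending to one. On this event, the inequality $\ln(1+x)\le x-x_-^2/2$ gives
$$l_n(g)\le\sqrt n\,\chi_g\sup_s|\mathbb G_ns|-\frac{c_0}4n\chi_g^2\le\frac1{c_0}\sup_s|\mathbb G_ns|^2\tag{8}$$
for all $g\in\mathcal G_P$. This proves the theorem. ■

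### A.2. Proof of Proposition 1

The sequence $W_t$ is a countable Markov chain with positive transition probabilities. Say that it *enters* $T_i$ at time $t$ if $W_t\in T_i$ and $W_t$ is not a child of $W_{t-1}$.

Since all $c_x\ge0$, the conditional probability of entering at a given root is at most $q_i$, with equality from $o$. Entering at a node other than a root requires $|\varepsilon_t|\ge D_i$. The conditional probability of entering $T_i$ is therefore at most $m_iq_i+\eta_i\le2m_iq_i$.

If $W_t\in T_i$, an entry occurred during $(t-L_i,t]$. Starting from $o$, we thus have $\mathbb P(W_t\in T_i)\le2u_i$, and $\mathbb P(W_t=o)\ge3/4$ by (3). So $W$ is positive recurrent, which yields a stationary solution and the first two bounds of (5). The third follows by induction from $\nu(\text{root})\le q_i$ and $\nu(x,\pm1)\le\nu(x)/2+\eta_i$.

Now run two independent stationary copies. Once both are in state $o$, their subsequent observations can be coupled. The mixing coefficient at lag $k$ is therefore at most the probability that this does not happen at any of the times $0,\dots,k-1$.

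Attach the interval $[t,t+L_i)$ to each entry of either copy into $T_i$ at time $t$. On the event just described, these intervals cover $\{0,\dots,k-1\}$. Take a minimal subcover $[t_j,e_j)$, $1\le j\le J$, with $t_1<\dots<t_J$ and $e_j=t_j+L_{i_j}$. Setting $e_0=0$, we have $t_j\le e_{j-1}<e_j$.

Given $i_j$ and the preceding intervals, there are thus $L_{i_j}$ choices for $t_j$. Each prescribed entry has conditional probability at most $4m_{i_j}q_{i_j}$. Moreover $\sum_jL_{i_j}\ge k$, so that $\prod_j\beta_{L_{i_j}}\le\beta_k$. A union bound and (3) show that the probability is at most
$$\beta_k\sum_{J\ge1}\Big(\sum_i\frac{4u_i}{\beta_{L_i}}\Big)^J\le\beta_k.\qquad■$$

### A.3. Proof of Proposition 2

Write $(W,\varepsilon)$ for the independent pair $(W_{t-1},\varepsilon_t)$, which is a function of $Z_t$. Put $G=e^{2|\varepsilon|}$ and $\psi(x)=e^{x\varepsilon-x^2/2}-1$. Then $g_h/g^0-1=\psi(h(W))$, and $|\psi'|+|\psi''|\le CG$ on $[-1,1]$. For a set $B$ of states, N-1 and N-3 give
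$$\|G1_B(W)\|\le\sum_{j\ge0}e^{2j+2}\phi\big(\nu(B)\,\mathbb P(|\varepsilon|\ge j)\big)\le C\phi(\nu(B)).\tag{9}$$

Let $\mathcal F$ be the class of functions $\psi(h(W))/h(o)$, for $h\in\mathcal H\setminus\{0\}$. Each is the sum of two terms.

The first term is $1_o(W)\psi(d)/d$. It is Lipschitz in $d$ with constant $CG$, so it requires $O(1/\delta)$ brackets of size $\delta$.

The second term belongs to one of the classes
$$\mathcal F_i=\{\psi(\alpha v(W))/d_i:\ \alpha\in[0,1],\ v\in V_i\}.$$
By (4), (5) and (9), the envelope $CG1_{T_i}/d_i$ of $\mathcal F_i$ has norm at most $Cb_i$, where $b_i=i^{-2}m_i^{-1/2}$.

Given $k\ge0$, specify $\alpha$ to within $2^{-k}$. For each tree, specify either that no branch is used or the first $\min(k,L_i)$ signs of the branch. There are at most $2^k(2^k+1)^{m_i}$ specifications. Two functions with the same specification differ by at most
$$CG\,(2^{-k}1_{T_i}+1_B)(W)/d_i,$$
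where $B$ is the set of nodes of depth at least $k$ which extend the specified words. By (5),
$$\nu(B)\le m_i\sum_{j=k}^{L_i-1}2^{j-k}\cdot3q_i2^{-j}\le3u_i2^{-k}.$$
The resulting brackets have size at most $Cb_i2^{-\gamma k}$.

Furthermore, all the $\mathcal F_i$ with $i>C/\delta$ fit in a single bracket of size $\delta$. Altogether, for $\delta\le1$,
$$\ln\mathcal N(\delta,\mathcal F)\le C\ln(C/\delta)+C\max_i\,m_i\ln_+(Cb_i/\delta).$$
The entropy integral of $\mathcal F$ is therefore at most $C+C\sum_i\sqrt{m_i}\,b_i<\infty$. With choice (I), the bracketing numbers are polynomially bounded. The class $\mathcal F$ has an envelope of finite norm, which can be taken to be $CG$ with choice (II).

It remains to pass to mixtures. Each score is $f/\|f\|_2$, where $f$ is a convex combination of $P$ elements of $\mathcal F$. Since $\mathbb E[\varepsilon\psi(d)]=d$, we have $\mathbb E[f\varepsilon1_o(W)]=\nu(o)$. The Cauchy–Schwarz inequality gives $\|f\|_2\ge\sqrt{\nu(o)}\ge1/2$.

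Every score is thus a combination of $P$ elements of $\mathcal F$ with coefficients in $[0,2]$. Discretizing the coefficients yields
$$\mathcal N(C\delta,\mathcal S)\le\big(C\,\mathcal N(\delta,\mathcal F)/\delta\big)^P,$$
and all the assertions follow. ■

### A.4. Proof of Proposition 3

**One regime.** Let
$$O_n=\sum_{t\le n}1_o(W_{t-1}),\qquad S_n=\sum_{t\le n}1_o(W_{t-1})\varepsilon_t,\qquad\xi_t=|\varepsilon_t|\sum_id_i^{-2}1_{T_i}(W_{t-1}).$$
By (4), (5) and $\phi(u)^2\ge u$, we have $\mathbb E\xi_t\le2\sum_{i\ge i_0}i^{-4}<1/8$. With probability tending to one, therefore, $O_n\ge n/2$ and $\sum_{t\le n}\xi_t\le O_n/4$. On this event, every $h\in\mathcal H$ satisfies, with $d=h(o)$,
$$l_n(g_h)\le dS_n-\tfrac12d^2O_n+d^2\sum_{t\le n}\xi_t\le dS_n-\tfrac14d^2O_n\le2S_n^2/n.$$
Since $\mathbb ES_n^2\le n$, we obtain $\lambda_n(1)=O_{\mathbb P}(1)$.

**Fitting the branches.** Let $n_i\le n\le2n_i$, and drop the index $i$ from $L,m,q,\eta$. Then $i\le nq\le2i$ and $L\le n/2$. Put
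$$\Gamma(v)=\sum_{t\le n}\big(v(W_{t-1})\varepsilon_t-\tfrac12v(W_{t-1})^2\big).$$
Fix a tree of $T_i$, and let $\sigma\ge0$ be the first time at which $W$ is at its root. Let $v$ be the branch function of this tree given by $\omega_j=\operatorname{sign}\varepsilon_{\sigma+j}$, $1\le j\le L$. Each of the following events has probability $1-o(1)$ as $i\to\infty$, uniformly in $n$ and in the tree.

1. *We have $\sigma\le n/2$.* By the ergodic theorem, with probability $1-o(1)$ there are at least $n/4$ visits to $o$ by time $n/2-1$. The noises following the visits to $o$ are i.i.d. The first $\lceil n/4\rceil$ of them all miss the interval of the tree with probability at most $e^{-i/4}$.

2. *The tree is not visited before $\sigma$.* When $\sigma\le n$, an earlier visit requires either $W_0\in T_i$ or an entry at a node other than a root. This has probability at most $2u_i+n\eta=o(1)$.

3. *The chain follows the branch $\omega$, $W_{\sigma+L}=o$, and the times $\sigma+1,\dots,\sigma+L$ contribute at least $L/4$ to $\Gamma(v)$.* The first two assertions fail with probability at most $L\eta$. The contribution is then $\sum_{j\le L}(|\varepsilon_{\sigma+j}|-1/2)$. The law of large numbers applies, and $\sqrt{2/\pi}-1/2>1/4$.

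4. *The later times contribute at least $-L/20$.* Condition on the past at time $\sigma+L$, with $W_{\sigma+L}=o$. The branch is now fixed. The conditional probability $p_t$ of being on it satisfies $p_{\sigma+L}=0$ and $p_{t+1}\le p_t/2+q+\eta$, so $p_t\le4q$. The later contribution therefore has absolute mean at most $8nq\le16i$, which is $o(L)$ by (3).

Thus $\Gamma(v)\ge L/5$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this holds for at least half of the $m$ trees. Adding their branch functions gives $\hat v\in V_i$ with $\Gamma(\hat v)\ge mL/10$.

**Two regimes.** Take
$$g=(1-\pi)g^0+\pi g_h,\qquad h=d_i1_o+\hat v,\qquad\pi=\frac{mL}{60\,i\,n\,d_i^2}.$$
Since $nd_i^2\ge nu_i\ge mL$, we have $\pi\le1/2$.

By concavity, $\ln(1-\pi+\pi e^y)\ge\pi y$. The times with $W_{t-1}\ne o$ therefore contribute at least $\pi\Gamma(\hat v)$ to $l_n(g)$.

The other times contribute $\sum_t\ln(1+X_t)\ge\sum_t(X_t-X_t^2)$, where
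$$X_t=\pi1_o(W_{t-1})\big(e^{d_i\varepsilon_t-d_i^2/2}-1\big)\ge-\tfrac12.$$
The $X_t$ are martingale differences which do not depend on $\hat v$, and $\mathbb EX_t^2\le2\pi^2d_i^2$. Hence
$$\mathbb E\Big|\sum_{t\le n}(X_t-X_t^2)\Big|\le1+3n\pi^2d_i^2.$$
By Markov's inequality, with probability $1-o(1)$,
$$\lambda_n(2)\ge\frac{\pi mL}{10}-i(1+3n\pi^2d_i^2)=\frac{m^2L^2}{1200\,i\,n\,d_i^2}-i.$$
To conclude, use $n\le2mN_i$, $L\ge\tau(N_i)/(2i^4)$ and $d_i^2\le4i^4m\,\phi(\tau(N_i)/N_i)^2$. ■

### A.5. Proof of Theorem 2

By Propositions 1 and 2, the models of Section 3 belong to $\mathcal M$. It remains to choose the $N_i$.

(a) If $\rho_n=R(N)$ with $N\le n$, then $R(N)/a_N\ge\rho_n/a_n$. Hence $\limsup R(N)/a_N=\infty$. Choose increasing integers $N_i$ satisfying (2) and $R(N_i)\ge i^{15}a_{N_i}$. Use choice (I), so that $n_i=N_i$. Proposition 3 gives $\lambda_{n_i}(2)/a_{n_i}\to\infty$ in probability.

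(b) Here $R(N)=\tau(N)$ has order $\ln N$. Since $a_n$ is nondecreasing and $\liminf a_n/\ln n=0$, we can choose $N_i$ satisfying (2) and $R(N_i)\ge i^{15}a_{N_i^2}$. With choice (II), $m_i\le1/u_i\le N_i$, so $n_i\le N_i^2$. The conclusion follows from Propositions 2 and 3.

(c) Here $\tau(N)$ has order $N^{1/(1+b)}$ and $R(N)$ has order $N^\kappa$. Take $N_i=2^i$ and choice (I). The intervals $[n_i,2n_i]$ cover all large integers. Hence, for some $c'>0$, we have $\lambda_n(2)\ge c'n^\kappa/(\ln n)^{13}$ with probability tending to one. Theorem 1 gives $\lambda_n(2)=o_{\mathbb P}(n^\kappa)$. ■
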